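# A short proof of the $k$-point bounds for equiangular lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Laat, Machado, Oliveira, and Vallentin bounded the number of equiangular lines with a fixed common angle by solving large semidefinite programs. We derive all their tabulated bounds from one closed formula, whose proof expands one square and applies the Cauchy–Schwarz inequality once. We also give a short self-contained proof of the characterization of invariant kernels on which their programs are built.

## 1. Introduction

A set of unit vectors in $\mathbb R^n$ whose pairwise inner products lie in a set $D\subseteq[-1,1)$ is called a *spherical $D$-code*. Its size can be bounded by means of positive kernels on the sphere. Delsarte, Goethals, and Seidel [5] did this using pairs of points, and Bachoc and Vallentin [1] using triples. De Laat, Machado, Oliveira, and Vallentin [11] extended the method to $k$ points, obtaining semidefinite programs through Musin's characterization [12] of invariant kernels.

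In this paper we prove the bounds for equiangular lines found in [11] by elementary linear algebra. The argument is in Section 2, and Section 3 compares it with earlier work and with the computed values. It does not need the characterization of invariant kernels [11, Theorem 3.2]. Since that is the main general theorem stated in [11], we prove both of its directions in Appendix A.

### 1.1. Equiangular lines

For $0<a<1$, let $M_a(n)$ be the largest size of a spherical $\{a,-a\}$-code in $\mathbb R^n$. Equivalently, it is the largest number of lines through the origin with common angle $\arccos a$. The main result of [11] is presented there in tables and can be stated as follows.

**Theorem 1.1** (de Laat, Machado, Oliveira, and Vallentin [11]). *We have*
$$M_{1/5}(70)\le 276,\quad M_{1/7}(169)\le 1128,\quad M_{1/9}(300)\le 3160,\quad M_{1/11}(448)\le 7140 .$$
*Moreover, every entry of* [11, Tables 3–6] *is an upper bound for the corresponding $M_a(n)$.*

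The original proof solves a semidefinite program for each angle and dimension and certifies the solution with interval arithmetic. One instance with $k=6$ takes about five days. We obtain all of Theorem 1.1 from the next bound.

**Theorem 1.2.** *For every real $q>2$ and every $n\ge1$,*
$$M_{1/q}(n)\le\frac{q^2-1}{2}\,\max\Big\{\,q^2-2,\ \frac{n-1}{q-2}\,\Big\}.$$

For $q=5$, $7$, $9$, and $11$, the right-hand side equals $276$, $1128$, $3160$, and $7140$ up to dimension $70$, $236$, $554$, and $1072$, respectively.

Stronger bounds are known by work of Balla [2], and our starting point is a special case of his projection inequality, which we prove directly. Our contribution is the short route from the definitions to Theorem 1.1.

## 2. Derivation of the bound

Fix $0<a<1$ and write $q=1/a$ and $c=(q^2-1)/2$. Let $C\subseteq S^{n-1}$ be a spherical $\{a,-a\}$-code of size $N\ge2$, and set
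$$F=\sum_{x\in C}xx^{\mathsf T},\qquad \mu=1+(N-1)a^2 .$$
For every $z\in C$ we have $z^{\mathsf T}Fz=\sum_{x\in C}(x\cdot z)^2=\mu$. Hence
$$\operatorname{tr}F=N,\qquad \operatorname{tr}F^2=N\mu,\qquad N=q^2\mu-2c. \tag{1}$$
By the last identity, $N>c(q^2-2)$ holds exactly when $\mu>c$.

Let $\lambda$ be the largest eigenvalue of $F$, let $e$ be a corresponding unit eigenvector, and put $t=\lambda/\mu$. Since $z^{\mathsf T}Fz=\mu$, we have $t\ge1$. Since $F$ is positive semidefinite of rank at least $2$, we have $\lambda<N$.

### 2.1. An inequality for the largest eigenvalue

For symmetric matrices we write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|X\|^2=\langle X,X\rangle$.

**Proposition 2.1** (cf. Balla [2]). *For every $z\in C$,*
$$\lambda\big(1-t(e\cdot z)^2\big)\le c\big(1-(e\cdot z)^2\big). \tag{2}$$

*Proof.* Let $w=e-t(e\cdot z)z$, so that $z^{\mathsf T}Fw=0$. The function $f(x)=(x\cdot z)(x\cdot w)$ satisfies
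$$\sum_{x\in C}f(x)=0,\qquad \sigma:=\sum_{x\in C}f(x)^2=a^2\,w^{\mathsf T}Fw+(1-a^2)(z\cdot w)^2 .$$
Put $X=\frac12(zw^{\mathsf T}+wz^{\mathsf T})$ and $Y=\sum_{x\in C}f(x)\,xx^{\mathsf T}$. Then
$$\|X\|^2=\frac{\|w\|^2+(z\cdot w)^2}{2},\qquad \langle X,Y\rangle=\sigma,\qquad \|Y\|^2=\sum_{x,y\in C}f(x)f(y)(x\cdot y)^2=(1-a^2)\sigma,$$
where the last equality uses $\sum_x f(x)=0$. Expanding $\|Y-(1-a^2)X\|^2\ge0$ gives $\sigma\le(1-a^2)\|X\|^2$, that is,
$$w^{\mathsf T}Fw\le c\big(\|w\|^2-(z\cdot w)^2\big).$$
The left-hand side equals $w^{\mathsf T}Fe=\lambda(1-t(e\cdot z)^2)$. The right-hand side equals $c(1-(e\cdot z)^2)$, because $w$ and $e$ have the same component orthogonal to $z$. ∎

### 2.2. Proof of Theorem 1.2

Let $q>2$ and suppose $N>c(q^2-2)$, so that $\mu>c$. We show that $(q-2)N<c(n-1)$.

Since $\sum_{z\in C}(e\cdot z)^2=\lambda$, summing (2) over $C$ gives
$$\lambda(N-t\lambda)\le c(N-\lambda). \tag{3}$$
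By (1), the other $n-1$ eigenvalues of $F$ have sum $N-\lambda$ and sum of squares $N\mu-\lambda^2=\mu(N-t\lambda)$. The Cauchy–Schwarz inequality gives
$$0<(N-\lambda)^2\le(n-1)\,\mu\,(N-t\lambda). \tag{4}$$
In particular $t\lambda<N$. Multiplying (4) by $t$, applying (3), and cancelling $N-\lambda$, we get
$$(t-1)N<t(N-\lambda)\le c(n-1).$$

It remains to show that $t>q-1$. As $c<\mu$, inequality (3) implies $t(N-t\lambda)<N-\lambda$, which rearranges to
$$(t-1)N<(t^2-1)\lambda .$$
This excludes $t=1$, and division by $(t-1)\mu$ yields
$$t(t+1)>\frac N\mu=q^2-\frac{2c}{\mu}>q^2-2>(q-1)q .$$
Hence $t>q-1$. ∎

### 2.3. A bounded slope

The slope in Theorem 1.2 grows like $q/2$. Although Theorem 1.1 does not require it, we note that using (2) at each point separately gives a slope that tends to $7/3$ as $a\to0$.

**Theorem 2.2.** *For every $0<a<1$ and every $n\ge1$,*
$$M_a(n)\le\max\Big\{\frac{(1/a^2-1)(1/a^2-2)}2,\ \Big(1+\frac4{(1-a)(3+a)}\Big)(n+1)\Big\}.$$

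*Proof.* We may again suppose $N\ge2$ and $\mu>c$. Then (2) gives $t-1\le(t^2-1)(e\cdot z)^2$, strictly unless $z=\pm e$. So $t>1$. By (1) we have $t^2\le N/\mu<q^2$, and therefore
$$(e\cdot z)^2\ge\frac1{t+1}>\frac a{1+a}\qquad\text{for all }z\in C.$$
Change signs in $C$ so that every $e\cdot z$ is positive.

Suppose $z\in C$ has inner product $-a$ with exactly $d$ vectors $x_1,\dots,x_d\in C$. Let $\theta=a(2+a)d$ and $v=\theta z+x_1+\dots+x_d$. Then
$$\frac a{1+a}(\theta+d)^2\le(e\cdot v)^2\le\|v\|^2\le\theta^2-2a\theta d+d+ad(d-1).$$
Substituting $\theta$ gives $a^2(3+a)d^2\le(1-a)d$, so $a^2d\le(1-a)/(3+a)$.

The symmetric matrix $B=(x\cdot y-a)_{x,y\in C}$ has rank at most $n+1$, diagonal entries $1-a$, and other entries $0$ or $-2a$. Thus
$$N^2(1-a)^2=(\operatorname{tr}B)^2\le(n+1)\operatorname{tr}B^2\le(n+1)N\Big((1-a)^2+\frac{4(1-a)}{3+a}\Big),$$
and the bound follows. ∎

## 3. Bounds for equiangular lines

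### 3.1. Overview of the literature

None of the results in this overview is used in our proofs. The constant term in Theorem 1.2 first arose from the $3$-point bound.

**Theorem 3.1** (Yu [15]). *If $q\ge3$ and $n\le3q^2-16$, then $M_{1/q}(n)\le(q^2-1)(q^2-2)/2$.*

Theorem 1.1 extends this range for four angles. Kao and Yu [8] later treated $4$-point constraints symbolically, reaching dimensions $64$, $144$, $250$, and $380$. De Laat, Machado, and de Muinck Keizer [10] improved on [11] by computing two further levels of the Lasserre hierarchy. For $a=1/5$, Cao, Koolen, Lin, and Yu [4] determined $M_a(n)$ for all $n\ge23$, and Ge and Liu [7] gave another proof.

The work closest to ours is the following theorem, which also implies Theorem 1.1.

**Theorem 3.2** (Balla [2]). *For every $0<a<1$ and every $n$,*
$$M_a(n)\le\max\Big\{\frac{(1/a^2-1)(1/a^2-2)}2,\ (2+3a)n\Big\}.$$

A later version of [2] has $2n$ in place of $(2+3a)n$; see [6, Section 1.2]. Balla derives a general inequality by projecting orthogonally onto the span of the matrices $xx^{\mathsf T}$. He uses it to control the largest eigenvalue of the Gram matrix and its eigenvector, and then bounds the degrees in the graph of negative inner products. He also proves a bound for complex lines of the same shape as Theorem 1.2. His earlier estimate $M_a(n)\le\sqrt n/(2a^3)+(1+a)n/(2a)$, quoted in [10], does not suffice for Theorem 1.1: it gives only $M_{1/5}(70)\le732$.

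The idea of pairing a leading eigenvector with a code vector, and the role of the threshold $c$, are Balla's. Djaljapayan, Liao, and Yu [6, Section 7] also sum his inequality over the code and apply Cauchy–Schwarz to the remaining eigenvalues, in order to study the span of nearly extremal codes.

Two things shorten the argument in Sections 2.1 and 2.2. First, choosing $w$ with $z^{\mathsf T}Fw=0$ means that no projection has to be computed. Second, the two sides of (3) are multiples of the sum of squares and the sum of the remaining eigenvalues, so (3) and (4) cancel against each other. As a result the proof needs no choice of signs, no graph, no degree bound, and no estimate of a second eigenvalue.

Section 2.3 follows Balla's outline, but obtains the degree bound from a single test vector at the cost of a larger slope. Its final rank argument is standard; see Balla, Dräxler, Keevash, and Sudakov [3].

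### 3.2. Recovering the semidefinite programming bounds

*Proof of Theorem 1.1.* Theorem 1.2 gives $M_{1/q}(n)\le(q^2-1)(q^2-2)/2$ whenever $n\le(q-2)(q^2-2)+1$. As Table 1 shows, this includes the four displayed bounds.

| $a$ | bound | $3$-point | $6$-point [11] | Theorem 1.2 | Theorem 2.2 |
|---|---|---|---|---|---|
| $1/5$ | 276 | 60 | 70 | 70 | 107 |
| $1/7$ | 1128 | 131 | 169 | 236 | 453 |
| $1/9$ | 3160 | 227 | 300 | 554 | 1291 |
| $1/11$ | 7140 | 347 | 448 | 1072 | 2945 |

**Table 1.** The largest dimension in which each method gives the bound in the second column, after rounding down. The $3$-point and $6$-point columns are taken from [11, Table 2].

For the remaining assertion, Table 2 divides all rows of [11, Tables 3–6] into blocks. The bound of Theorem 1.2 is nondecreasing in $n$, so it suffices to compare its value at the end of each block with the smallest entry in that block.

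| $a$ | tabulated dimensions | smallest entry in [11] | Theorem 1.2 at the last dimension |
|---|---|---|---|
| $1/5$ | 60–70 | 276 | 276 |
| $1/5$ | 75 | 305 | 296 |
| $1/5$ | 80–85 | 336 | 336 |
| $1/5$ | 90–100 | 404 | 396 |
| $1/5$ | 105–130 | 525 | 516 |
| $1/5$ | 135–215 | 866 | 856 |
| $1/5$ | 220–300 | 2488 | 1196 |
| $1/7$ | 125–235 | 1128 | 1128 |
| $1/7$ | 240–400 | 2507 | 1915 |
| $1/9$ | 225–400 | 3160 | 3160 |
| $1/11$ | 345–500 | 7140 | 7140 |

**Table 2.** Comparison with [11, Tables 3–6]. The linear term of Theorem 1.2 is $4(n-1)$ for $a=1/5$ and $24(n-1)/5$ for $a=1/7$.

In every row the last number is at most the one before it. ∎

This proves the bounds on $M_a(n)$ directly. It makes no assertion about the optimal values of the semidefinite programs.

## Appendix A. Proof of the characterization of invariant kernels

The notation here is independent of Section 2. A kernel is *positive* if its restriction to every finite set is a positive semidefinite matrix.

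Let $R\subseteq S^{n-1}$ span a space of dimension $m\le n-2$, and put $p=n-m$. Extend any orthonormal basis of $\operatorname{span}(R)$ to one of $\mathbb R^n$. Write points of $S^{n-1}$ in this basis as $x=(u,\xi)$ and $y=(v,\eta)$, with $u,v\in\mathbb R^m$ and $\xi,\eta\in\mathbb R^p$. The pointwise stabilizer of $\operatorname{span}(R)$ is $H=\mathrm O(p)$, acting on the last $p$ coordinates. All integrals are taken with respect to invariant probability measures.

The Gegenbauer polynomials $P_l$ for $S^{p-1}$ are defined by $\deg P_l=l$, $P_l(1)=1$, and the mutual orthogonality in $L^2(S^{p-1})$ of the functions $\eta\mapsto P_l(\xi\cdot\eta)$, for a fixed unit vector $\xi$. Since $P_l$ has the parity of $l$,
$$Z_l(\xi,\eta)=\|\xi\|^l\|\eta\|^l\,P_l\Big(\frac{\xi\cdot\eta}{\|\xi\|\|\eta\|}\Big)$$
is a polynomial. For $x,y\in S^{n-1}$ it equals $P_l^{n,m}(x\cdot y,u,v)$ in the notation of [11]. Let the vector $z_j(u)$ list a basis of the polynomials in $u$ of degree at most $j$.

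**Theorem A.1** (Musin [12]; [11, Theorem 3.2]). *If $F_0,\dots,F_d$ are positive semidefinite matrices of the appropriate sizes, then*
$$K(x,y)=\sum_{l=0}^d z_{d-l}(u)^{\mathsf T}F_l\,z_{d-l}(v)\;Z_l(\xi,\eta) \tag{5}$$
*is a positive, continuous, $H$-invariant kernel on $S^{n-1}$. Every positive, continuous, $H$-invariant kernel on $S^{n-1}$ is a uniform limit of kernels of the form (5).*

Musin works with an addition theorem for multivariate Gegenbauer polynomials. Kuryatnikova and Vera [9] reduce the characterization to Schoenberg's theorem [13], as does the proof of the first assertion in [11]. We use neither result and obtain both assertions from one identity. The identity is a form of the classical Schur orthogonality relations, and we prove it by the usual uniqueness argument for zonal functions [14, Chapter IV]. Decomposing polynomials under the stabilizer is the approach of Bachoc and Vallentin [1] for $m=1$.

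**Proposition A.2.** *There are constants $b_l>0$ such that, for all $\xi,\eta,\zeta,\omega\in\mathbb R^p$,*
$$\int_H Z_k(\gamma\xi,\zeta)\,Z_l(\gamma\eta,\omega)\,\mathrm d\gamma=\delta_{kl}\,b_l\,Z_l(\zeta,\omega)\,Z_l(\xi,\eta). \tag{6}$$

*Proof.* By homogeneity we may take unit vectors. Call a function on $S^{p-1}$ *$\xi$-zonal* if it is invariant under the stabilizer of $\xi$ in $H$. A $\xi$-zonal polynomial function of degree at most $l$ is a polynomial of degree at most $l$ in $\xi\cdot\eta$. Indeed, it is determined by its restriction to a great circle through $\xi$, which is an even trigonometric polynomial of degree at most $l$.

Let $V_l$ consist of the polynomial functions of degree at most $l$ on $S^{p-1}$ that are orthogonal to all those of lower degree. Averaging a polynomial of lower degree over the stabilizer of $\xi$ shows that $\eta\mapsto P_l(\xi\cdot\eta)$ lies in $V_l$. By the previous paragraph, every $\xi$-zonal $h\in V_l$ satisfies $h(\eta)=h(\xi)P_l(\xi\cdot\eta)$.

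As a function of $\eta$, the integral in (6) lies in $V_l$ and is $\xi$-zonal. It therefore equals
$$P_l(\xi\cdot\eta)\int_{S^{p-1}}P_k(\theta\cdot\zeta)\,P_l(\theta\cdot\omega)\,\mathrm d\theta .$$
The last integral vanishes for $k\ne l$, since $V_k\perp V_l$. For $k=l$ it is, as a function of $\omega$, a $\zeta$-zonal element of $V_l$. So it equals $b_lP_l(\zeta\cdot\omega)$, where $b_l=\int P_l(\theta\cdot\zeta)^2\,\mathrm d\theta>0$. ∎

*Proof of Theorem A.1.* Factoring the $F_l$ shows that the kernels (5) are exactly the finite sums of kernels $f(u)f(v)Z_l(\xi,\eta)$ with $f$ a polynomial. Taking $k=l$ and a unit vector $\zeta=\omega$ in (6) shows that $Z_l$ is positive. Hence the kernels (5) are positive, and they are clearly continuous and invariant.

Conversely, let $K$ be positive, continuous, and invariant. Take a finite continuous partition of unity $(\varphi_i)$ on $S^{n-1}$, and a point $x_i$ in the support of each $\varphi_i$. By uniform continuity, $\sum_{i,j}K(x_i,x_j)\varphi_i(x)\varphi_j(y)$ is as close to $K$ as we wish once the supports are small. By the Weierstrass theorem we may replace the $\varphi_i$ by polynomials.

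Factoring the positive semidefinite matrix $(K(x_i,x_j))$, we see that $K$ is a uniform limit of finite sums of kernels $g(x)g(y)$ with $g$ a polynomial. Averaging over $H$ fixes $K$ and does not increase the supremum norm. It thus suffices to show that the average of $g(x)g(y)$ has the form (5).

By polarization, the powers $(\xi\cdot\zeta)^j$ with $\|\zeta\|=1$ span the polynomials in $\xi$. Each such power is a linear combination of the polynomials $\|\xi\|^{j-l}Z_l(\xi,\zeta)$ with $j-l$ even and nonnegative. Since $\|\xi\|^2=1-\|u\|^2$ on $S^{n-1}$, we can write $g$ as a finite sum $g(x)=\sum_{l,i}f_{l,i}(u)Z_l(\xi,\zeta_i)$ with polynomials $f_{l,i}$. Now (6) gives
$$\int_H g(\gamma x)g(\gamma y)\,\mathrm d\gamma=\sum_l b_l\,Z_l(\xi,\eta)\sum_{i,j}Z_l(\zeta_i,\zeta_j)\,f_{l,i}(u)f_{l,j}(v).$$
Each matrix $(Z_l(\zeta_i,\zeta_j))_{i,j}$ is positive semidefinite, so this kernel has the form (5). ∎
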